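# Reachability by bounded boundary controls for the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation in a rod that is insulated at one end and has a Neumann, Robin, or Dirichlet control at the other. The final states that can be reached by bounded controls are characterized. Such a state is holomorphic in a square, it satisfies an integrability condition on the imaginary diagonal, and an explicit integral transform of it has bounded mean oscillation. These conditions are also sufficient, and they give the least control amplitude up to constant factors. We obtain a corresponding result for $L^p$-controls with $2<p<\infty$ and an equivalent criterion in terms of the control of minimal $L^2$-norm. As an application, we derive an a posteriori test for reachability under box constraints. It can be passed by a step function for every sufficiently regular holomorphic target whose least amplitude lies strictly below the bound.

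**AMS Subject Classification.** 93B03, 93B05, 35K05, 30H35, 49K20

**Keywords.** heat equation, bounded boundary control, box constraints, reachability, exponential moment problem, bounded mean oscillation

## 1 Introduction

This paper is concerned with the final states $y(\cdot,T)$ of the system

$$
\begin{aligned}
y_t(x,t)&=y_{xx}(x,t), && (x,t)\in(0,1)\times(0,T],\\
y_x(0,t)&=0,\quad By(t)=\beta u(t), && t\in(0,T],\\
y(x,0)&=0, && x\in(0,1).
\end{aligned}\tag{1.1}
$$

The numbers $T,\beta>0$ are fixed, controls and states are real, and $B$ is one of the operators

$$
\begin{aligned}
By(t)&=y_x(1,t), && \alpha:=0 &&\text{(Neumann)},\\
By(t)&=y_x(1,t)+\alpha y(1,t), && \alpha>0 &&\text{(Robin)},\\
By(t)&=y(1,t), && \beta=1 &&\text{(Dirichlet)}.
\end{aligned}
$$

For a target $y_d\in L^1(0,1)$, we define the least amplitude

$$
N(y_d):=\inf\{\|u\|_{L^\infty(0,T)}\;:\;y(\cdot,T)=y_d\}\in[0,\infty].
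$$

A finite infimum is attained, by weak-star compactness. *Restricted reachability*, that is, reachability under the constraint $|u|\le1$, therefore means $N(y_d)\le 1$.

Our starting point is a difficulty met by Dhamo and Tröltzsch [4]. They minimized the $L^2$-distance to $y_d$ under this constraint and proved non-reachability in concrete examples. In other examples the target appeared to be reached, but they could not prove it. A small residual in $L^2(0,1)$ is of no help here, since its removal may require an arbitrarily large control. This raises two questions. Which states have $N<\infty$? In which norm must a residual be small, so that a control of small amplitude removes it?

For $L^2$-controls the analogous questions are settled: in the Dirichlet case, the reachable states form a Bergman space on a square [12]. For bounded controls we know only of necessary conditions and of stronger sufficient ones. They are recalled in Section 2.

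Theorem 3.1 answers both questions for all three boundary conditions by an explicit norm that is equivalent to $N$. In contrast to the Bergman norm, it does not just measure the size of the holomorphic extension of $y_d$. It measures how far an explicit control deviates from the oscillations $c_1\cos\bigl(\frac1{2(T-t)}+c_2\bigr)$.

The central estimate is proved in Section 4. In Section 5 we show that reachability by bounded controls can also be read off from the control of minimal $L^2$-norm, although this control may be unbounded. Section 6 contains a sharp Hölder criterion and the test for restricted reachability. The constants in our estimates are not evaluated numerically, and the test leaves the borderline case $N(y_d)=1$ open.

## 2 Some known results on reachability

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $T,\alpha,\beta$ and on exponents such as $p$. Two-sided estimates are denoted by $\asymp$. The norm of $L^p(0,T)$ is $\|\cdot\|_p$.

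### 2.1 The moment problem

We count time backwards and refer to $v(s)=u(T-s)$ as the control. Its final state is $Sv$. The Green's function of (1.1) satisfies $\|G(\cdot,1,s)\|_{L^1(0,1)}\lesssim s^{-1/2}$. Hence the state belongs to $C([0,T];L^1(0,1))$ whenever $v\in L^p$ with $p>2$. For Neumann and Robin control we also have $G(1,1,s)\lesssim s^{-1/2}$, so that $\|y(1,\cdot)\|_p\lesssim\|v\|_p$. We put
$$N_p(y_d)=\inf\{\|v\|_p: Sv=y_d\}.$$

Let $\lambda_n$ and $e_n$ be the eigenvalues and normalized eigenfunctions of $-\partial_x^2$ under the homogeneous boundary conditions. The positive eigenvalues are $\lambda_1<\lambda_2<\dots$, and $\lambda_0=0$ occurs only in the Neumann case. The equation $Sv=y_d$ is equivalent to

$$
\int_0^Te^{-\lambda_ns}v(s)\,ds=c_n(y_d):=\frac1{m_n}\int_0^1y_de_n\,dx\quad\text{for all }n.\tag{2.1}
$$

Here $m_n=-e_n'(1)$ for Dirichlet control and $m_n=\beta e_n(1)$ otherwise. In all cases $\inf|m_n|>0$.

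By an *exponential sum* we mean a finite real sum $q(s)=\sum q_ne^{-\lambda_ns}$. Since the $\lambda_n$ are separated and $\sum_{n\ge1}\lambda_n^{-1}<\infty$, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$
|q_n|\le C_\varepsilon e^{\varepsilon\lambda_n}\|q\|_1\tag{2.2}
$$

for all $n$ and all exponential sums, see [16] and [7]. Let $\mathcal Q$ be the space of exponential sums without constant term. Then (2.2) implies

$$
|q(s)|\lesssim e^{-\lambda_1s}\|q\|_1\qquad(q\in\mathcal Q,\ s\ge T).\tag{2.3}
$$

With $\ell(y_d,q):=\sum q_nc_n(y_d)$, the Hahn–Banach theorem gives

$$
N(y_d)=\sup\{\ell(y_d,q)\;:\;q\text{ exponential sum},\ \|q\|_1\le1\}.\tag{2.4}
$$

Let $S_0y_0$ be the final state of the uncontrolled equation with initial state $y_0$. From (2.2) and (2.4) one obtains null controllability by bounded controls,

$$
N(S_0y_0)\lesssim\|y_0\|_{L^2(0,1)}.\tag{2.5}
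$$

### 2.2 Holomorphic targets

Even reflection turns (1.1) into a problem on $(-1,1)$. We put

$$
D=\{z\in\mathbb C:\ |\operatorname{Re}z|+|\operatorname{Im}z|<1\}.
$$

For Dirichlet controls at both ends, reachable states are holomorphic in $D$ [17], and functions holomorphic near $\overline D$ are reachable [3]. Building on [1, 11, 15, 18], Hartmann and Orsoni [12] proved that $L^2$-controls reach exactly the square integrable holomorphic functions on $D$. Recent work describes this space by data on the diagonals [13] and estimates the cost of reaching its elements [10].

For bounded controls, sufficient conditions follow from the results on controls of Sobolev class in [15]. Ervedoza and Tendani-Soler [6] obtain bounded controls for targets that are holomorphic in a rhombus $|\operatorname{Re}z|+\kappa|\operatorname{Im}z|<1$, $0<\kappa<1$, and continuous on its closure. Like them, we use the idea of Strohmaier and Waters [19] to solve the backward heat equation by a rotation to the imaginary axis.

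### 2.3 Bounded mean oscillation

For $F\in L^1_{loc}(\mathbb R)$, let $F_I$ be its mean over an interval $I$, and let

$$
\|F\|_{BMO}=\sup_I\frac1{|I|}\int_I|F-F_I|.
$$

*In this expression, functions on $(0,T)$ are always extended by zero to $\mathbb R$.* For such functions, the choice $I=(-r,r)$ shows

$$
\frac1r\int_0^r|F|\lesssim\|F\|_{BMO}\qquad(r>0).\tag{2.6}
$$

We need the following facts, see [9, Chapters III and VI].

* Functions in $BMO$ are locally in $L^p$ for all $p<\infty$.
* The Hilbert transform $Hf(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(\sigma)}{s-\sigma}d\sigma$ is bounded in $L^p(\mathbb R)$ for $1<p<\infty$, and from $L^\infty$ to $BMO$.
* (Fefferman's inequality) If $\psi$ belongs to the Hardy space $H^1$ of the upper half-plane and $F\psi$ is integrable, then $|\int_{\mathbb R}F\psi|\le C\|F\|_{BMO}\|\psi\|_{L^1(\mathbb R)}$.

The role of $BMO$ below is modelled on the duality theory for integrable band-limited functions [5, 2].

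## 3 Characterization of the reachable states

### 3.1 The main theorem

If $y_d$ has an even holomorphic extension to $D$, we denote it by $y_d$ again and set

$$
g=y_d\quad\text{(Dirichlet)},\qquad g=\frac{y_d'+\alpha y_d}{\beta}\quad\text{(Neumann, Robin)}.
$$

Let $\mathcal A$ be the class of these targets for which $\eta\mapsto g(i\eta)$ is integrable on $(-1,1)$. For $y_d\in\mathcal A$ we define the real function

$$
U(s)=\frac1{\sqrt{4\pi s}}\int_{-1}^1\exp\Bigl(\frac{(1-i\eta)^2}{4s}\Bigr)g(i\eta)\,d\eta,\qquad 0<s<T.\tag{3.1}
$$

Next, let

$$
\varphi(s)=\frac1{2s},\qquad s^+=\frac{s}{1+\pi s},
$$

so that $\varphi(s^+)=\varphi(s)+\frac\pi2$. The *envelope* of a real function $v$ on $(0,T)$ is

$$
(Ev)(s)=e^{-i\varphi(s)}\bigl(v(s)-i\,v(s^+)\bigr).\tag{3.2}
$$

We always have $v=\operatorname{Re}(e^{i\varphi}Ev)$. If $v=\operatorname{Re}(e^{i\varphi}Z)$ with a constant $Z\in\mathbb C$, then $Ev=Z$. Finally, put

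$$
\|y_d\|_{\mathcal A}=|y_d(0)|+\int_{-1}^1|g(i\eta)|\,d\eta,\qquad \|y_d\|_*=\|y_d\|_{\mathcal A}+\|EU\|_{BMO}.
$$

**Theorem 3.1** *Consider (1.1) with Neumann, Robin, or Dirichlet control.*

*(i) A target $y_d$ is reachable by a bounded control if and only if $y_d\in\mathcal A$ and $EU\in BMO$. In this case*

$$
N(y_d)\asymp\|y_d\|_* .
$$

*(ii) Let $2<p<\infty$. A target $y_d$ is reachable by a control in $L^p(0,T)$ if and only if $y_d\in\mathcal A$ and $U\in L^p(0,T)$. In this case $N_p(y_d)\asymp\|y_d\|_{\mathcal A}+\|U\|_p$.*

Let us explain the idea. The function $U$ is a control that reaches $y_d$ up to a harmless correction. If $y_d=Sv$, then $U$ is essentially obtained from $v$ by cutting off all frequencies above $\frac12$ in the variable $1/s$. This cut-off does not preserve boundedness, but it takes bounded functions to functions with envelope in $BMO$. The main step is the converse: every control with envelope in $BMO$ can be replaced by a bounded one with the same final state.

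### 3.2 A model operator

For $s,\sigma\in(0,T)$ let

$$
A(s,\sigma)=\frac{2s}{\pi}\,\frac{\sin(\varphi(\sigma)-\varphi(s))}{s^2-\sigma^2},\qquad
\rho(s,\sigma)=|s-\sigma|^{-1/2}+\frac{\sqrt{s/\sigma}}{s+\sigma}.
$$

The integral operator on $(0,T)$ with kernel $A$ is denoted by $A$ as well.

Every kernel of size $O(\rho)$ defines a bounded operator in $L^p(0,T)$ for $2<p\le\infty$. For the first term of $\rho$ this is clear. For the second, substitute $\sigma=s\tau$ and use Minkowski's inequality together with $\int_0^\infty\tau^{-1/2-1/p}(1+\tau)^{-1}d\tau<\infty$.

**Lemma 3.2** *The operator $A$ is bounded in $L^p(0,T)$ for $1<p<\infty$, and*

$$
\|EAv\|_{BMO}\lesssim\|v\|_\infty.\tag{3.3}
$$

*Moreover, $A1$ is a bounded function, and*

$$
\int_0^T|A(s,\sigma)|\,d\sigma=\frac4{\pi^2}\log\frac1s+O(1).\tag{3.4}
$$

*Proof.* Put $f(\sigma)=e^{i\varphi(|\sigma|)}v(|\sigma|)$ for $|\sigma|<T$ and $f=0$ elsewhere. Then

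$$
Av(s)=\operatorname{Im}\bigl(e^{-i\varphi(s)}Hf(s)\bigr)=\int_{-T}^T\frac{\sin(\varphi(|\sigma|)-\varphi(s))}{\pi(s-\sigma)}\,v(|\sigma|)\,d\sigma.\tag{3.5}
$$

This proves the $L^p$-bound.

*Verification of (3.3).* Let $\|v\|_\infty\le1$. The function $Hf$ is odd and has bounded $BMO$-norm, so the means of $|Hf|$ over the intervals $(0,r)$ are bounded. The map $s\mapsto s^+\le s$ is bi-Lipschitz on $(0,T)$. Hence the same holds for $|EAv|$.

Distinguishing $\sigma\ge s/2$ and $\sigma<s/2$, we see that the kernel in (3.5) is $O(s^{-2})$. Thus $EAv$ is bounded on $(T/2,T)$, and the means of $|EAv|$ over the intervals $(r,T)$ are bounded too.

It remains to consider $I=(s_1,s_2)\subset(0,T)$ with $s_2\le2s_1$. The interval $J=(s_1^+,s_2)$ contains $s$ and $s^+$ for all $s\in I$, and $|J|\le|I|+\pi s_1^2$. Split $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to the concentric double of $J$.

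On $J$, the function $Hf_2$ is constant up to $O(1)$. Its contribution to $Av$ therefore has the form $\operatorname{Re}(e^{i\varphi}Z)+O(1)$, with envelope $Z+O(1)$ on $I$. If $|I|\ge s_1^2$, the contribution of $f_1$ has $L^2$-norm $O(|J|^{1/2})=O(|I|^{1/2})$. If $|I|<s_1^2$, it is pointwise $O(s_1^{-2}|J|)=O(1)$ on $J$. In both cases the mean of $|EAv-Z|$ over $I$ is bounded.

*Verification of the remaining claims.* With $r=1/s$ and $r'=1/\sigma$, the measure $A(s,\sigma)\,d\sigma$ becomes

$$
\frac1\pi\sin\frac{r'-r}2\,\Bigl(\frac1{r'-r}-\frac1{r'+r}\Bigr)dr',\qquad r'>1/T.
$$

The improper integrals of both terms are bounded uniformly in $r$, so $A1$ is bounded. For (3.4) we may assume $r\ge2/T$. The region $|r'-r|>r/2$ contributes $O(1)$, and so does the second term on the complementary region. What remains is $\frac2\pi\int_0^{r/2}|\sin\frac\xi2|\,\frac{d\xi}\xi=\frac4{\pi^2}\log r+O(1)$. ∎

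### 3.3 Necessity of the conditions

For a function $f$ that is integrable on the segment from $-i$ to $i$, we write

$$
W[f](x,s)=\frac1{i\sqrt{4\pi s}}\int_{-i}^{i}e^{(x-z)^2/(4s)}f(z)\,dz .
$$

Thus $U=W[g](1,\cdot)$.

**Lemma 3.3** *Let $y_d=Sv$ with $v\in L^p(0,T)$, $2<p\le\infty$. Then $y_d\in\mathcal A$ and*

$$
\|y_d\|_{\mathcal A}+\|U-Av\|_p\lesssim\|v\|_p .
$$

*Proof.* Put $k(z,\sigma)=(4\pi)^{-1/2}\sigma^{-3/2}ze^{-z^2/(4\sigma)}$. Consider the heat equation on $(-1,1)$ with zero initial state and boundary values $v_\pm(T-t)$ at $x=\pm1$. By the method of images, its final state is

$$
\int_0^T\bigl[k(1-z,\sigma)v_+(\sigma)+k(1+z,\sigma)v_-(\sigma)\bigr]d\sigma+R(z),\tag{3.6}
$$

where $R$ collects the terms with $k(1\mp z+4n,\sigma)$, $n\in\mathbb Z\setminus\{0\}$. In the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le1$ these terms satisfy $\operatorname{Re}(1\mp z+4n)^2\ge3n^2$. Hence $R$ is holomorphic there and bounded by $C(\|v_+\|_1+\|v_-\|_1)$. The integral in (3.6) is holomorphic in $D$, where $\operatorname{Re}(1\mp z)^2>0$.

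First apply (3.6) to the even extension of the state $y$. This shows that $y_d$ is even and holomorphic in $D$, with $|y_d(0)|\lesssim\|v\|_p$. In the Dirichlet case it also represents $g$, with $v_\pm=v$.

In the other cases, apply (3.6) to $(y_x+\alpha y)/\beta$. This represents $g$ with
$$v_+=v,\qquad v_-=-v+2\alpha y(1,T-\cdot)/\beta,$$
first for $v\in C_c^\infty(0,T)$ and then by approximation. So we always have $v_+=v$ and $\|v_-\|_p\lesssim\|v\|_p$.

Since $\int_{-1}^1|k(1\mp i\eta,\sigma)|\,d\eta\lesssim\sigma^{-1/2}$ and $p>2$, we obtain $\|y_d\|_{\mathcal A}\lesssim\|v\|_p$. For the same reason we may insert (3.6) in (3.1) and interchange the integrations.

The first term can be integrated exactly. With $\delta=\varphi(s)-\varphi(\sigma)$ we have $\int_{-1}^1(1-i\eta)e^{\delta(1-i\eta)^2/2}d\eta=2\sin\delta/\delta$, and therefore

$$
W[k(1-\cdot,\sigma)](1,s)=\sqrt{\frac s\sigma}\;\frac{\sin(\varphi(\sigma)-\varphi(s))}{\pi(s-\sigma)}.\tag{3.7}
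$$

This equals $A+O(\rho)$, because
$$\sqrt{\frac s\sigma}-\frac{2s}{s+\sigma}=\sqrt{\frac s\sigma}\,\frac{(\sqrt s-\sqrt\sigma)^2}{s+\sigma}.$$

For the other terms we move the path to the polygon $\Lambda$ with vertices $-i,\,1-i,\,1+i,\,i$. On its horizontal parts $z=\tau\pm i$ we have $\operatorname{Re}(1-z)^2\le-\tau$ and $\operatorname{Re}(1+z)^2\ge2\tau$. On its vertical part $z=1+i\tau$ we have $(1-z)^2=-\tau^2$ and $\operatorname{Re}(1+z)^2\ge3$. It follows that

$$
|W[k(1+\cdot,\sigma)](1,s)|\lesssim\frac{\sqrt{s/\sigma}}{s+\sigma}+1,\qquad |W[R](1,s)|\lesssim\sup_\Lambda|R|.\tag{3.8}
$$

The first kernel is $O(\rho)$, and the lemma follows. ∎

Lemmas 3.2 and 3.3 prove the necessity of the conditions in Theorem 3.1, together with the lower bounds for $N$ and $N_p$.

### 3.4 Sufficiency of the conditions

**Lemma 3.4** *If $y_d\in\mathcal A$ and $U\in L^p(0,T)$ for some $p>2$, then $N(y_d-SU)\lesssim\|y_d\|_{\mathcal A}$.*

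*Proof.* Let $f$ be even and holomorphic in $D$, real on $(-1,1)$, and integrable on $(-i,i)$. Then $W[f](x,s)$ is real, smooth and even in $x$, and it satisfies $\partial_sW=-\partial_x^2W$ for $s>0$. We claim that

$$
\lim_{s\downarrow0}W[f](x,s)=f(x)\qquad(0\le x<1).
$$

Choose $r\in(x,1)$ and replace the path by the polygon with vertices $-i,-ir,x,ir,i$. On the two outer segments, $\operatorname{Re}(x-z)^2\le x^2-r^2<0$, so their contribution tends to zero. On the two inner segments, $\operatorname{Re}(x-z)^2\le-c|x-z|^2$ with $c>0$. There the kernel concentrates at $x$ with bounded $L^1$-norm, and its integral tends to $1$ by Cauchy's theorem. This proves the claim.

*Dirichlet control.* Put $Y=W[y_d]$. For $t<T$, the function $Y(x,T-t)$ is the state with control $U$ and initial state $y_0=Y(\cdot,T)$. This state is continuous in $L^1(0,1)$ up to $t=T$. Hence $y_d=SU+S_0y_0$. Since $\|y_0\|_{L^2(0,1)}\lesssim\|y_d\|_{\mathcal A}$, the assertion follows from (2.5).

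*Neumann and Robin control.* The odd part of $g$ is $y_d'/\beta$. Thus $y_d'$ is integrable on $(-i,i)$, and $y_d(i\eta)$ has a common real limit $y_*$ as $\eta\to\pm1$. Also, $|y_d(i\eta)|\lesssim\|y_d\|_{\mathcal A}$.

Put $Y=y_*+W[y_d-y_*]$. An integration by parts, which has no boundary terms, gives $Y_x=W[y_d']$. The control belonging to $Y$ is therefore

$$
U(s)+\frac{\alpha y_*}\beta\bigl(1-W[1](1,s)\bigr).
$$

Integration along $\Lambda$ shows that $W[1](1,\cdot)$ is bounded. So the second term is bounded by $C\|y_d\|_{\mathcal A}$, and we conclude as before. ∎

This completes the proof of Theorem 3.1 (ii). For part (i), it remains to apply the following result to $v=U$.

**Proposition 3.5** *Let $v\in L^1(0,T)$ and $Ev\in BMO$. Then $v\in L^p(0,T)$ for all $p<\infty$, and*

$$
N(Sv)\lesssim\|Ev\|_{BMO}.
$$

Its proof occupies the next section.

## 4 Estimates for the moment problem

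We shall show that $e^{-i\varphi}q$, for $q\in\mathcal Q$, belongs to a Hardy space of a sector, with norm controlled by $\|q\|_1$. Our tool is the orthogonal projection $\Pi$ of $L^2(0,\infty)$ onto the closure $M$ of $\mathcal Q$. The description of $M$ by a Blaschke product is classical, see for instance [8].

### 4.1 The kernel of the projection

Let $\Theta(z)=\prod_{n\ge1}\frac{\lambda_n-z}{\lambda_n+z}$. By Hadamard's factorization theorem, $\Theta(w^2)$ equals

$$
\frac{\sin w}{\sinh w}\ \text{ (Neumann)},\qquad
\frac{\alpha\cos w-w\sin w}{\alpha\cosh w+w\sinh w}\ \text{ (Robin)},\qquad
\frac{\cos w}{\cosh w}\ \text{ (Dirichlet)}.
$$

In the sector $|\arg w|\le5\pi/12$ we therefore have

$$
|\Theta(w^2)|\lesssim e^{|\operatorname{Im}w|-\operatorname{Re}w},\qquad
\vartheta(w):=e^{(1+i)w}\Theta(w^2)=\gamma+O\bigl(|w|^{-1}+e^{-2\operatorname{Im}w}\bigr),\tag{4.1}
$$

with $\gamma=i,\,-i,\,1$, respectively. Let $\mathcal C$ consist of the rays $\arg z=\pm3\pi/4$, oriented upwards, and put

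$$
b(s)=\frac1{2\pi i}\int_{\mathcal C}e^{sz}\Theta(z)\,dz .
$$

This function is holomorphic for $|\arg s|<\pi/4$ and real for $s>0$. From now on $\theta=1/100$, and $c$ denotes small positive constants.

**Lemma 4.1** *There is a holomorphic function $a$ in $|\arg s|<2\theta$ such that*

$$
b(s)=s^{-3/2}\Bigl(a(s)e^{-i\varphi(s)}+\overline{a(\bar s)}\,e^{i\varphi(s)}\Bigr).\tag{4.2}
$$

*On bounded parts of the sector $|\arg s|\le\theta$,*

$$
a(s)=a_0+O(|s|),\quad |a_0|^2=\frac1{2\pi},\qquad a'(s)=O(1),\qquad a''(s)=O(|s|^{-1}).\tag{4.3}
$$

*For $|s|\ge1$ in this sector, $|b(s)|+|b'(s)|\lesssim e^{-c|s|}$.*

*Proof.* The last assertion follows by translating $\mathcal C$ by $-\lambda_1/2$, which crosses no pole.

For $s>0$, replace $\mathcal C$ by the curve

$$
z=w^2,\qquad w=\frac{\omega(\tau)}{2s},\qquad\omega(\tau)=1+i+(1+2i)\tau,\qquad\tau\ge-\tfrac12,
$$

together with its mirror image. The two parts meet on the positive real axis. We have $sw^2-(1+i)w=(4i-3)\tau^2/(4s)-i\varphi(s)$. This gives (4.2) with

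$$
a(s)=\frac{1+2i}{4\pi i\sqrt s}\int_{-1/2}^\infty e^{(4i-3)\tau^2/(4s)}\,\vartheta\Bigl(\frac{\omega(\tau)}{2s}\Bigr)\,\omega(\tau)\,d\tau .
$$

Now let $|\arg s|<2\theta$. Then $w$ stays in the sector of (4.1), and the Gaussian factor has modulus at most $e^{-\tau^2/(2|s|)}$. So $a$ is holomorphic, and (4.2) extends to these $s$.

Let in addition $|s|$ be bounded. For $\tau\ge-\frac14$ we have $\operatorname{Im}w\ge c/|s|$, hence $\vartheta(w)=\gamma+O(|s|)$. For $-\frac12\le\tau\le-\frac14$ we have $|\omega|\le1$ and $\arg w\ge-2\theta$, hence $|\vartheta(w)|\lesssim e^{2\theta/|s|}$. The Gaussian factor is at most $e^{-1/(32|s|)}$ there, so this part of the integral is exponentially small.

With an error $O(|s|)$ in $a$, we may thus replace $\vartheta$ by $\gamma$ and integrate over $\mathbb R$. The odd part of $\omega$ drops out, and we find $a_0=\gamma(1+i)/(2\sqrt\pi)$. Cauchy's estimates for $a-a_0$ give the bounds on the derivatives. ∎

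**Lemma 4.2** *For $f\in L^2(0,\infty)$,*

$$
\Pi f(s)=\int_0^\infty K(s,\sigma)f(\sigma)\,d\sigma,\qquad K(s,\sigma)=\int_0^\infty b(s+\tau)\,b(\sigma+\tau)\,d\tau .
$$

*Proof.* Let $\mathcal V$ be the unitary operator in $L^2(\mathbb R)$ that multiplies the Laplace transform on the imaginary axis by $\Theta$. A function in $L^2(0,\infty)$ is orthogonal to $M$ exactly if its Laplace transform vanishes at all $\lambda_n$, $n\ge1$. By the Paley–Wiener theorem and division by the Blaschke product, this means $M^\perp=\mathcal VL^2(0,\infty)$. Consequently $\Pi=\Gamma\Gamma^*$, where $\Gamma f$ is the restriction of $\mathcal V[f(-\cdot)]$ to $(0,\infty)$.

For $f\in C_c^\infty(0,\infty)$ and $s>0$,

$$
\Gamma f(s)=\frac1{2\pi i}\int_{i\mathbb R}e^{sz}\Theta(z)\int_0^\infty e^{\sigma z}f(\sigma)\,d\sigma\,dz .
$$

The inner integral decays rapidly in $\operatorname{Re}z\le0$. Between $i\mathbb R$ and $\mathcal C$ we have $z=(\xi\pm i\eta)^2$ with $\eta\ge\xi\ge0$. There, by (4.1), $|e^{sz}\Theta(z)|\lesssim e^{(\xi-\eta)(s(\xi+\eta)-1)}$, which is bounded for fixed $s$. We may therefore move the path to $\mathcal C$ and obtain
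$$\Gamma f(s)=\int_0^\infty b(s+\sigma)f(\sigma)\,d\sigma.$$

Since $b(s+\cdot)\in L^2(0,\infty)$, this formula extends to all $f\in L^2(0,\infty)$. It shows $\Gamma=\Gamma^*$, and thus $\Pi f(s)=\langle\Gamma f,b(s+\cdot)\rangle=\langle f,\Gamma b(s+\cdot)\rangle$. ∎

### 4.2 Estimates in a sector

**Lemma 4.3** *Uniformly in $\sigma>0$,*

$$
|K(s,\sigma)|\lesssim e^{-c|s|}\qquad\text{if }|\arg s|\le\theta,\ |s|\ge\min(1,T),\tag{4.4}
$$

$$
|e^{-i\varphi(s)}K(s,\sigma)|\lesssim|s|^{-1/2}+\frac{\sqrt{|s|\sigma}}{(|s|+\sigma)^2}\qquad\text{if }\arg s=\theta,\ |s|\le1.\tag{4.5}
$$

*Proof.* Lemma 4.1 gives $|b(\xi)|\lesssim\xi^{-3/2}$ for all $\xi>0$. It also gives $b=b_1'+O(\xi^{-1/2})$ on $(0,\infty)$, where $b_1(\xi)=\operatorname{Re}(-4ia_0\,\xi^{1/2}e^{-i\varphi(\xi)})$. We insert these two facts for $b(\sigma+\tau)$ and, in the second case, integrate by parts:

$$
|K(s,\sigma)|\lesssim\sigma^{-3/2}\int_0^\infty|b(s+\tau)|\,d\tau,\tag{4.6}
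$$

$$
|K(s,\sigma)|\lesssim\sigma^{1/2}|b(s)|+\int_0^\infty\Bigl((\sigma+\tau)^{1/2}|b'(s+\tau)|+\tau^{-1/2}|b(s+\tau)|\Bigr)d\tau.\tag{4.7}
$$

Using (4.6) for $\sigma\ge1$ and (4.7) for $\sigma\le1$, we get (4.4).

Let $\arg s=\theta$ and $|s|\le1$. Since $|s+\tau|^2\ge|s|(|s|+\tau)$,

$$
\bigl|e^{-i\varphi(s)\pm i\varphi(s+\tau)}\bigr|\le\exp\Bigl(-\frac{\operatorname{Im}s}2\Bigl(\frac1{|s|^2}-\frac1{|s+\tau|^2}\Bigr)\Bigr)\le\exp\Bigl(-\frac{c\,\tau}{|s|(|s|+\tau)}\Bigr).
$$

For $\tau\le1$ we combine this with (4.2) and (4.3). For $\tau\ge1$ we use the decay of $b$ and $|e^{-i\varphi(s)}|\le e^{-c/|s|}$. The result is

$$
|e^{-i\varphi(s)}b^{(j)}(s+\tau)|\lesssim|s|^{-3/2-2j}\Bigl(e^{-c\tau/|s|^2}+e^{-c/|s|-c\tau}\Bigr),\qquad j=0,1.
$$

The integral of the bracket against $\tau^\kappa\,d\tau$ is $O(|s|^{2+2\kappa})$ for $\kappa=0,\pm\frac12$. Hence (4.6) bounds the left side of (4.5) by $C|s|^{1/2}\sigma^{-3/2}$, and (4.7) bounds it by $C(\sigma^{1/2}|s|^{-3/2}+|s|^{-1/2})$. We use the first bound for $\sigma\ge|s|$ and the second for $\sigma\le|s|$. ∎

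### 4.3 Proof of Proposition 3.5

Put $F=\overline{Ev}$, so that $v=\operatorname{Re}(e^{-i\varphi}F)$. Then $v\in L^p$ for all $p<\infty$, and $\|v\|_1\lesssim\|F\|_{BMO}$ by (2.6). In view of (2.4), we have to prove

$$
\Bigl|\int_0^Tvq\,ds\Bigr|\lesssim\|F\|_{BMO}\|q\|_1\tag{4.8}
$$

for all exponential sums $q$. A constant term of $q$ is $O(\|q\|_1)$ by (2.2) and can be split off. So let $q\in\mathcal Q$.

By Lemma 4.2, $q(s)=\int_0^\infty K(s,\sigma)q(\sigma)\,d\sigma$ for $s>0$. By (4.6) and (4.7), the kernel is bounded in $\sigma$, locally uniformly in $s$. The identity therefore extends holomorphically to $|\arg s|\le\theta$. Notice that $|e^{-i\varphi(s)}|\le1$ for $\operatorname{Im}s\ge0$. The bounds of Lemma 4.3 are integrable along the ray $\arg s=\theta$, uniformly in $\sigma$. Together with (2.3), this yields

$$
\int_{\arg s=\theta}|e^{-i\varphi}q|\,|ds|\lesssim\int_0^\infty|q|\,d\sigma\lesssim\|q\|_1.\tag{4.9}
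$$

Let $\nu=\theta/\pi$. The map $s=\zeta^\nu$ sends the upper half-plane onto the sector $0<\arg s<\theta$. Define

$$
\psi(\zeta)=\nu\zeta^{\nu-1}e^{-i\varphi(\zeta^\nu)}q(\zeta^\nu).
$$

This function is dominated by a multiple of $|\zeta|^{\nu-1}e^{-c|\zeta|^\nu}$, so it belongs to $H^1$. By (4.9), $\|\psi\|_{L^1(\mathbb R)}\lesssim\|q\|_1$.

Let $\tilde F(\zeta)=F(\zeta^\nu)$ for $\zeta>0$ and $\tilde F(\zeta)=0$ for $\zeta<0$. We check that $\|\tilde F\|_{BMO}\lesssim\|F\|_{BMO}$. On intervals $(\zeta_1,\zeta_2)$ with $0<\zeta_2\le2\zeta_1$, the derivative of $\zeta^\nu$ varies by a bounded factor, so the mean oscillations of $\tilde F$ and $F$ are comparable. Any other interval with $\zeta_2>0$ has length at least $\zeta_2/2$. For these we use (2.6) in the form

$$
\frac1{\zeta_2}\int_0^{\zeta_2}|\tilde F|\,d\zeta\le\frac1{\nu\,\zeta_2^\nu}\int_0^{\zeta_2^\nu}|F|\,ds\lesssim\|F\|_{BMO}.
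$$

Finally, $\int_0^Tvq\,ds=\operatorname{Re}\int_{\mathbb R}\tilde F\psi\,d\zeta$, and the last integral converges absolutely. Fefferman's inequality gives (4.8). This proves Proposition 3.5 and hence Theorem 3.1. ∎

## 5 The control of minimal $L^2$-norm

Suppose that (2.1) has a solution in $L^2(0,T)$. Let $v_0$ be the solution of least $L^2$-norm, with no box constraint imposed. It is the limit of the unconstrained Tikhonov approximations, and its definition does not involve an extension of $y_d$ to the complex plane.

**Theorem 5.1** *Let (2.1) be solvable in $L^2(0,T)$. Then $y_d$ is reachable by a bounded control if and only if $Ev_0\in BMO$. With the value $\infty$ allowed,*

$$
N(y_d)\asymp\|Ev_0\|_{BMO},\qquad N_p(y_d)\asymp\|v_0\|_p\quad(2<p<\infty).
$$

*Moreover, for $0<s<T$,*

$$
\sup_{N(y_d)\le1}|v_0(s)|=\frac4{\pi^2}\log\frac1s+O(1),\tag{5.1}
$$

*and the same formula holds for $U$ in place of $v_0$.*

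*Proof.* Let $P$ be the orthogonal projection of $L^2(0,T)$ onto the closure of all exponential sums. Then $v_0=Pv$ for every $L^2$-solution $v$ of (2.1). We show that

$$
P-A\ \text{ is bounded in }L^p(0,T)\text{ for }2<p\le\infty.\tag{5.2}
$$

For this we use the expansion

$$
K(s,\sigma)=A(s,\sigma)+O(\rho(s,\sigma))\qquad(0<s,\sigma<T),\tag{5.3}
$$

which is verified in the Appendix.

Let $P_+$ be the orthogonal projection of $L^2(0,T)$ onto the closure of $\mathcal Q$. By (2.3), $P_+v$ is the restriction of some $q\in M$ with $\|q\|_{L^2(0,\infty)}\lesssim\|v\|_2$. Let $\chi$ be the characteristic function of $(0,T)$, and extend $v$ by zero. Since $\chi q-v$ is orthogonal to $M$,

$$
q=\Pi v+\Pi\bigl((1-\chi)q\bigr).
$$

By (4.4) and the symmetry of $K$, the last term is uniformly bounded by $C\|v\|_2$. Now (5.3) gives (5.2) for $P_+$.

For Robin and Dirichlet control, $P=P_+$. For Neumann control, $P-P_+$ is the orthogonal projection onto the span of $1-P_+1$. This function is bounded, because $A1$ is bounded. Thus (5.2) holds in all cases.

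The lower bounds for $N$ and $N_p$ now follow from Lemma 3.2. The upper bound for $N$ is Proposition 3.5, and the one for $N_p$ is trivial. Formula (5.1) follows from (5.2) and (3.4). For $U$ we use Lemma 3.3 instead of (5.2). ∎

**Remark 5.2** By (5.1) and the uniform boundedness principle, there are targets reachable under $|u|\le1$ for which $v_0$ and $U$ are unbounded. Hence $BMO$ cannot be replaced by $L^\infty$ in Theorems 3.1 and 5.1. The factor $4/\pi^2$ is the one known from the Lebesgue constants of Fourier series.

## 6 Application – Verification of restricted reachability

### 6.1 Hölder continuous targets

For $0<\kappa<1$, let $X_\kappa$ be the Banach space of all $y_d\in\mathcal A$ with $g\in C^\kappa(\overline D)$, normed by $|y_d(0)|+\|g\|_{C^\kappa(\overline D)}$.

**Corollary 6.1** *Every $y_d\in X_{1/2}$ is reachable by a bounded control, and $N(y_d)\lesssim\|y_d\|_{X_{1/2}}$. For each $\kappa<\frac12$, some $y_d\in X_\kappa$ is not reachable by any bounded control.*

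*Proof.* Move the path in $W[g](1,s)$ to the two sides $z=1-(1\mp i)\sqrt\xi$, $0\le\xi\le1$, of $D$. On these sides the exponential factor is $e^{\mp i\varphi(s)\xi}$. Thus $\sqrt s\,U(s)$ is a fixed linear combination of the Fourier transforms, at $\pm\varphi(s)$, of

$$
f_\pm(\xi)=\xi^{-1/2}g\bigl(1-(1\mp i)\sqrt\xi\bigr)\chi_{(0,1)}(\xi).
$$

From $\sqrt{\xi+h}-\sqrt\xi\le h\xi^{-1/2}$ we get $\|f_\pm(\cdot+h)-f_\pm\|_{L^1(\mathbb R)}\lesssim h^{1/2}\|g\|_{C^{1/2}}$. The choice $h=\pi/\varphi(s)$ bounds both Fourier transforms by $Cs^{1/2}\|g\|_{C^{1/2}}$. Hence $\|U\|_\infty\lesssim\|g\|_{C^{1/2}}$, and Theorem 3.1 applies.

For the second assertion let $\sigma$ be small, and put
$$f_\sigma^\pm(z)=\sigma^{3/2}\bigl(k(1-z,\sigma)\pm k(1+z,\sigma)\bigr).$$
On $\overline D$ these functions are $O(1)$, and their derivatives are $O(1/\sigma)$. Take $y_d=f_\sigma^+$ in the Dirichlet case and $y_d(z)=\beta\int_0^zf_\sigma^-$ otherwise. Then $\|y_d\|_{X_\kappa}\lesssim\sigma^{-\kappa}$.

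In the Robin case the term $\alpha y_d/\beta$ of $g$ is uniformly Lipschitz, so it contributes $O(1)$ to $U$ by the first part. Now (3.7) and (3.8) give $U(\sigma)=\frac1{2\pi}\sigma^{-1/2}+O(1)$. The norms of the functionals $y_d\mapsto U(\sigma)/\log\frac1\sigma$ on $X_\kappa$ therefore tend to infinity as $\sigma\downarrow0$.

By the uniform boundedness principle, some $y_d\in X_\kappa$ satisfies $\limsup_{\sigma\downarrow0}|U(\sigma)|/\log\frac1\sigma=\infty$. For this target, (5.1) excludes $N(y_d)<\infty$. ∎

In particular, for Dirichlet control the constant target $1$ is reachable by a bounded control, while some even holomorphic targets with $|y_d|\le1$ on $\overline D$ are not. So no condition on the size of $|y_d|$ in $D$ can describe these reachable states.

### 6.2 An a posteriori test

Let $C_0$ be a constant with $N\le C_0\|\cdot\|_*$, as provided by Theorem 3.1.

**Theorem 6.2** *For all $y_d\in\mathcal A$ and $v\in L^\infty(0,T)$,*

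$$
N(y_d)\le\|v\|_\infty+C_0\|y_d-Sv\|_* .\tag{6.1}
$$

*If $y_d\in X_\kappa$ with $\kappa>\frac12$, then the infimum of the right side over all step functions $v$ equals $N(y_d)$.*

*Proof.* The estimate (6.1) follows from the triangle inequality for $N$. By Theorem 3.1, it remains to find, for each $\varepsilon>0$, a step function $v$ with

$$
\|v\|_\infty\le N(y_d)+\varepsilon,\qquad N(y_d-Sv)\le\varepsilon.\tag{6.2}
$$

The dilations $y_d(r\,\cdot)$ converge to $y_d$ in $X_{1/2}$ as $r\uparrow1$. By Runge's theorem and symmetrization, they are in turn limits in $X_{1/2}$ of real even polynomials. By Corollary 6.1, we may therefore assume that $y_d$ is such a polynomial. The constants below may depend on it.

Put $Y(x,s)=\sum_j(-s)^jy_d^{(2j)}(x)/j!$. Then $Y(x,T-t)$ is a polynomial solution of the heat equation with final state $y_d$. Let $V$ be its control, which is a polynomial in $s$. From $y_d=SV+S_0Y(\cdot,T)$ we get $\lambda_nc_n(y_d)\to V(0)$. On the other hand, (2.1) implies $|\lambda_nc_n(y_d)|\le N(y_d)$. Hence $|V(0)|\le N(y_d)$.

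Choose $\bar v$ with $S\bar v=y_d$ and $\|\bar v\|_\infty=N(y_d)$. For small $h>0$ define

$$
v_h(s)=\begin{cases}V(s),&0<s<h,\\ \bar v(s-h),&h<s<T.\end{cases}
$$

Then $\|v_h\|_\infty\le N(y_d)+O(h)$. The control $V$ steers $Y(\cdot,h)$ to $y_d$ in time $h$. For every exponential sum $q$ we thus have

$$
\ell(y_d,q)=\int_0^hVq\,ds+\ell\bigl(Y(\cdot,h),q(\cdot+h)\bigr),
$$

and consequently

$$
\ell(y_d-Sv_h,q)=\ell\bigl(Y(\cdot,h)-y_d,\,q(\cdot+h)\bigr)+\int_T^{T+h}\bar v(s-h)q(s)\,ds .
$$

Corollary 6.1 gives $N(Y(\cdot,h)-y_d)=O(h)$, and (2.2) gives $|q(s)|\lesssim\|q\|_1$ for $s\ge T$. By (2.4), it follows that $N(y_d-Sv_h)=O(h)$.

Fix a small $h$. We approximate $v_h$ by step functions of no larger amplitude, uniformly on $(0,h)$ and in $L^1(h,T)$. By (2.2), $|q|\le C_h\|q\|_1$ on $(h,T)$. Another application of (2.4) yields (6.2). ∎

**Conclusion 6.3** *Let $y_d\in X_\kappa$ with $\kappa>\frac12$, for instance an even polynomial such as the target $(1-x^2)/2$ of [4]. If $N(y_d)<1$, then some step function satisfies*

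$$
\|v\|_\infty+C_0\|y_d-Sv\|_*<1,
$$

*and this inequality proves restricted reachability. If $N(y_d)>1$, then some exponential sum satisfies $\ell(y_d,q)>\|q\|_1$, and this inequality disproves it.*

The second test is just (2.4). Separation arguments of this kind also underlie the computer-assisted proofs of non-reachability in [14].

**Remark 6.4** Up to a constant, $\|\cdot\|_*$ is the weakest norm that can serve in the first test. Indeed, suppose that $\|v\|_\infty+\|y_d-Sv\|'\le1$ implies restricted reachability for some norm $\|\cdot\|'$. Taking $v=0$ gives $N\le\|\cdot\|'$, and Theorem 3.1 yields $\|\cdot\|_*\lesssim\|\cdot\|'$.

## 7 Appendix – Further estimates for the kernel

Here we verify (5.3). We shall show

$$
K(s,\sigma)=\frac{2\sqrt{s\sigma}}\pi\,\frac{\sin(\varphi(\sigma)-\varphi(s))}{s^2-\sigma^2}+O\Bigl(|s-\sigma|^{-1/2}+\frac{\sqrt{s\sigma}}{(s+\sigma)^2}\Bigr).\tag{7.1}
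$$

This suffices, since the remainder is $O(\rho)$ and the main term differs from $A$ by at most $\frac{\sqrt s}{(\sqrt s+\sqrt\sigma)(s+\sigma)}\le\rho$.

All terms of (7.1) are symmetric, so let $d=\sigma-s>0$. In the integral defining $K$, the part $\tau\ge1$ is $O(1)$. For $0<\tau<1$ we put $\xi=s+\tau$ and $\eta=\sigma+\tau$. Primes denote derivatives with respect to $\tau$. By (4.2),

$$
b(\xi)b(\eta)=2(\xi\eta)^{-3/2}\operatorname{Re}\bigl[h\,e^{i\Phi}+a(\xi)a(\eta)e^{i\Psi}\bigr],
$$

where $h=a(\xi)\overline{a(\eta)}$, $\Phi=\varphi(\eta)-\varphi(\xi)$ and $\Psi=-\varphi(\xi)-\varphi(\eta)$.

**The term with $\Phi$.** Let $\mu=2\sqrt{\xi\eta}/(\xi+\eta)\in(0,1]$. Direct differentiation gives

$$
\mu\Phi'=d\,(\xi\eta)^{-3/2},\qquad\mu'=\frac d4\,\mu^3\Phi'>0.
$$

After an integration by parts, the contribution of this term to $K$ is

$$
\frac2d\operatorname{Im}\Bigl\{\bigl[\mu he^{i\Phi}\bigr]_0^1-\int_0^1\mu h'e^{i\Phi}d\tau-\int_0^1\mu'he^{i\Phi}d\tau\Bigr\}.\tag{7.2}
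$$

The last integral equals $\frac d{4i}\int_0^1\mu^3h\,(e^{i\Phi})'d\tau$. It is $O(d)$, because $\mu^3h$ is bounded and has uniformly bounded variation.

Both $h$ and $h'$ are real when $\xi=\eta$. Hence (4.3) gives $|\operatorname{Im}h|\lesssim d$, $|h'|\lesssim1$ and $|\operatorname{Im}h'|\lesssim d/\tau$. Also, $|\Phi|\le d/\tau^2$. The imaginary part of the first integral in (7.2) is therefore bounded by

$$
C\int_0^1\min(1,d/\tau^2)\,d\tau\lesssim\sqrt d .
$$

The boundary term at $\tau=1$ has imaginary part $O(d)$. At $\tau=0$ we have $\operatorname{Re}h=\frac1{2\pi}+O(\sigma)$, and

$$
\mu\,\sigma\,|\sin\Phi|\lesssim\sqrt{s\sigma}\,|\Phi|^{1/2}\lesssim\sqrt d .
$$

Altogether, (7.2) equals $-\mu(0)\sin\Phi(0)/(\pi d)+O(d^{-1/2})$. Its first summand is the main term of (7.1).

**The term with $\Psi$.** Put

$$
n=\frac{a(\xi)a(\eta)}{(\xi\eta)^{3/2}\Psi'}=\frac{2\sqrt{\xi\eta}}{\xi^2+\eta^2}\,a(\xi)a(\eta).
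$$

By (4.3), $|n^{(j)}|\lesssim\xi^{1/2-j}\eta^{-3/2}$ for $j=0,1,2$. Moreover, $1/\Psi'=O(\xi^2)$ and $(1/\Psi')'=O(\xi)$. It follows that $n'/\Psi'=O(1)$ and $(n'/\Psi')'=O(\eta^{-3/2})$. Two integrations by parts now yield

$$
\Bigl|\int_0^1n\,\Psi'e^{i\Psi}d\tau\Bigr|\lesssim s^{1/2}\sigma^{-3/2}+\sigma^{-1/2}.
$$

Since $s<\sigma$ and $d<\sigma$, this is covered by the remainder in (7.1). ∎
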